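# Photon dose for phase retrieval in a Gaussian beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elser and Eisebitt proposed that noisy phase retrieval becomes feasible at a fixed number of photons per pixel. We determine what replaces this criterion when two-dimensional contrast, with independent real Gaussian pixels, is lit by a Gaussian beam and recorded by an ideal photon counter. Let the beam cover $N$ pixels and let $\mu$ photons be detected per pixel. Up to terms that vanish for large $N$, the best expected correlation between reconstruction and illuminated contrast lies between $N^{-2/(\log\mu)^2}$ and $N^{-1/(2(\log\mu)^2)}$. Every fixed correlation in $(0,1)$ therefore costs $\exp\Theta(\sqrt{\log N})$ photons per pixel, and there is no sharp uniqueness transition. The main step is the construction of a decoder that attains the optimal value of $\log\mu$ to within a factor of two. No restriction is placed on running time.

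## 1. Introduction

Whether phases can be recovered from a diffraction pattern depends on how many photons the pattern contains. Elser and Eisebitt [1] turned this observation into a feasibility criterion. They treated the experiment as a communication channel and computed its information rate for periodic contrast with a Gaussian prior. From this, and from simulations, they concluded that binary contrast becomes essentially unique near 9.5 photons per pixel, however large the image. They expected such a transition in phase retrieval generally, and suggested non-periodic contrast as the next case to study.

We examine how far the criterion extends, using their Gaussian prior and a simple non-periodic experiment: a planar sample in a Gaussian beam. The question is how the number $\mu$ of photons per pixel must grow with the number $N$ of illuminated pixels. The answer is that $\log\mu$ must be of order $\sqrt{\log N}$. A dose equal to any fixed power of $\log N$ leaves every reconstruction asymptotically orthogonal to the truth. Any fixed positive power of $N$ permits asymptotically perfect reconstruction.

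For noiseless data, uniqueness in two dimensions is a consequence of the irreducibility of generic polynomials [2, 3], which also underlies the zero-sheet method [4]. Soft edges have long been known to cause trouble. Paxman, Fienup and Clinthorne [5] studied tapered illumination by simulation. Barnett, Epstein, Greengard and Magland [6] traced the ill-conditioning of soft objects to differences of opposite translates, and our impossibility bound uses those directions. Cramér–Rao bounds for phase retrieval appear in [7]. These works do not determine how the dose scales with the image. Recent stable recovery guarantees, such as [8], use several randomly masked patterns.

The closest probabilistic work is that of Abbe, Massoulié, Montanari, Sly and Srivastava [9]. They showed that phases on a planar grid cannot be synchronized from differences corrupted by independent noise with a fixed smooth positive density. They also gave a multiscale method for synchronizing signs. In diffraction no phase differences are observed, and most of this paper is devoted to producing them from photon counts with nearly optimal precision. We know of no earlier matching upper and lower bounds on the dose for a Gaussian beam.

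## 2. The Fourier-Poisson channel with Gaussian illumination

Let the contrast values $x_m$, $m\in\mathbb Z^2$, be independent standard real Gaussians. A beam of width $L$ produces the illuminated contrast
$$u_m=a_mx_m,\qquad a_m=\exp(-|m|^2/2L^2).$$
The effective number of pixels is $N=\pi L^2\sim\sum a_m^2$. Put $U=u/\sqrt N$, so that $\|U\|\to1$ in mean square.

Write $\hat u(\theta)=\sum u_me^{im\cdot\theta}$, and let $d\theta$ be normalized measure on the frequency torus. Given $x$, the detected photons form a Poisson process of intensity $\mu|\hat u(\theta)|^2d\theta$. Their expected number is asymptotic to $\mu N$.

A decoder is a possibly randomized rule that converts the photons into a real vector $y\in\ell^2(\mathbb Z^2)$ with $\|y\|\le1$. We allow for translation, inversion and sign by defining the optimal fidelity as
$$Q(N,\mu)=\sup_{\text{decoders}}\ \mathbb E\ \sup_{s\in\mathbb Z^2,\ \pm}\ \frac{\left|\sum_m y_{s\pm m}u_m\right|}{\|u\|}.$$

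**Theorem.** *For every choice of $\mu=\mu(N)>1$, as $N\to\infty$,*
$$\exp\left(-\frac{2\log N}{(\log\mu)^2}\right)-o(1)\ \le\ Q(N,\mu)\ \le\ \exp\left(-\frac{\log N}{2(\log\mu)^2}\right)+o(1).\tag{1}$$

In particular, the dose $\mu_q$ needed for a fixed fidelity $q\in(0,1)$ satisfies
$$\frac1{\sqrt2}-o(1)\ \le\ \sqrt{\frac{\log(1/q)}{\log N}}\ \log\mu_q\ \le\ \sqrt2+o(1).$$

Since photons can be discarded at random, $Q$ is nondecreasing in $\mu$. By this monotonicity and passage to subsequences, it is enough to prove (1) when
$$\frac{\log\mu}{\sqrt{\log N}}\to\lambda\in(0,\infty).$$
We assume this from now on and set
$$R=\sqrt{\log\mu},\qquad\text{so that}\qquad R^4\sim2\lambda^2\log L.\tag{2}$$

Constants $C,c>0$ may depend on fixed parameters but not on $L$. For a random variable, $\|\cdot\|_q$ is the moment norm. Besides elementary complex analysis we use three standard results.

* **Hypercontractivity** [10]. A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_q\le C_q\|X\|_2$.
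* **Hörmander's estimate** [11]. On a convex domain in $\mathbb C^2$ of finite diameter $d$, every $\bar\partial$-closed $(0,1)$-form $\alpha\in L^2$ equals $\bar\partial w$ for some $w$ with $\|w\|_{L^2}\le Cd\|\alpha\|_{L^2}$.
* **Rosenthal's inequality** [12]. For independent centered $X_i$ and $q\ge2$,
$$\Big\|\sum\omega_iX_i\Big\|_q\le C_q\left(\|\omega\|_{\ell^2}\max_i\|X_i\|_2+\|\omega\|_{\ell^q}\max_i\|X_i\|_q\right).\tag{3}$$

Section 3 proves the right inequality in (1). Sections 4–8 construct the decoder that proves the left one.

## 3. Spin wave limit on the fidelity

Multiplying $\hat u$ by a phase factor does not change the intensities. A slowly varying phase acts locally as a translation, and is detectable only because the translated contrast fits the beam profile less well. Such phases behave like spin waves in a planar magnet. The following argument is modeled on those of Mermin and Wagner [13] and McBryan and Spencer [14].

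**The perturbation.** Fix $0<\epsilon<1/4$. We write $\varkappa$ for any quantity that is $O(L^{-\epsilon}(\log L)^C)$. Let $\mathcal K$ be the set of lattice vectors with $L^\epsilon\le|k|\le L^{1-\epsilon}$, and put
$$\Lambda_\theta=\sum_{k\in\mathcal K}\frac{\sin^2(k\cdot\theta)}{|k|^2}.$$
By Parseval's identity, $\Lambda_\theta=\pi(1-2\epsilon)\log L+O(1)$ outside a set of $\theta$ of measure $o(1)$. Fix $\theta$ outside this set. All estimates below are uniform in $\theta$.

Let $\Phi$ be convolution with
$$\Phi_k=\frac{\sin(k\cdot\theta)}{\Lambda_\theta|k|^2}\,\mathbf 1_{\mathcal K}(k).$$
This operator is antisymmetric. Its Fourier multiplier is imaginary and equals $i$ at $\theta$. Moreover,
$$\sum|\Phi_k|\le C,\quad \sum\Phi_k^2\le CL^{-2\epsilon},\quad \sum|k||\Phi_k|\le CL^{1-\epsilon},\quad \sum|k|^2\Phi_k^2=\Lambda_\theta^{-1}.\tag{4}$$

Set $t=\sqrt\mu\log L$, $\gamma(r)=\log(1+te^{-|r|^2/2})$ and $\gamma_m=\gamma(m/L)$. Regarding $\gamma$ as a diagonal matrix, define
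$$T=e^{-\gamma}\Phi e^{\gamma}=\Phi+\Delta,\qquad \Delta_{mn}=\Phi_{m-n}(e^{\gamma_n-\gamma_m}-1).$$
Let $\delta$ denote differentiation along the vector field $Tx$, with the photons and the decoder's randomness held fixed. Since $e^\gamma x=x+tu$,
$$\delta u=\Phi u-\Delta x/t.\tag{5}$$

The first three derivatives of $\gamma$ are bounded by $C(1+|r|)^3\min(1,te^{-|r|^2/2})$. The explicit formula for $\nabla\gamma$ gives
$$\int|\nabla\gamma|^2\sim\int_{|r|\le R}|r|^2=\pi R^4/2.$$
Taylor expansion and comparison of sums with integrals then give, for $k\in\mathcal K$,
$$\sup_n|\gamma_{n+k}-\gamma_n|\le\frac{|k|(\log L)^C}{L},\qquad \sum_n(\gamma_{n+k}-\gamma_n)^2=(1+o(1))\frac{\pi R^4}{4}|k|^2.\tag{6}$$

Let $A$ be the symmetric matrix $A_{mn}=\Phi_{m-n}(\gamma_n-\gamma_m)$. From (2), (4) and (6),
$$\|\Delta-A\|_{\rm HS}=\varkappa,\qquad \|\Delta\|_{\rm op}=\varkappa,\qquad 2\|A\|_{\rm HS}^2\to J:=\frac{\lambda^2}{1-2\epsilon}.$$
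The $(n+l,n)$ entry of the commutator $[\Phi,A]$ is
$$\sum_{j+k=l}\Phi_j\Phi_k(\gamma_{n+j+k}-\gamma_{n+j}-\gamma_{n+k}+\gamma_n).$$
As a function of $n$, the second difference has $\ell^2$ norm at most $|j||k|L^{-1}(\log L)^C$. Young's inequality and (4) give $\|[\Phi,A]\|_{\rm HS}=\varkappa$.

Now let $S=\langle x,\Delta x\rangle$. Its derivative is
$$\delta S=\langle x,(\Delta+\Delta^T)(\Phi+\Delta)x\rangle.$$
The matrix here has trace $J+o(1)$, and its symmetric part has Hilbert–Schmidt norm $\varkappa$. Hence $\delta S\to J$ in every moment norm.

**Integration by parts.** The likelihood of photons $\theta_1,\theta_2,\ldots$ is proportional to $e^{-\mu\|u\|^2}\prod_i|\hat u(\theta_i)|^2$. Let $S'$ be its logarithmic derivative under $\delta$. This is a compensated Poisson sum. The first term of (5) does not change $|\hat u|^2$, so
$$\mathbb E[S'^2\mid x]=\mu\int\frac{(\delta|\hat u|^2)^2}{|\hat u|^2}\le\frac{4\|\Delta x\|^2}{(\log L)^2}.\tag{7}$$
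Since $T$ has zero diagonal, Gaussian integration by parts gives
$$\mathbb E\,\delta O=\mathbb E\,[O\,(S-S')]\tag{8}$$
for the observables $O$ used below. To justify this in infinitely many variables, restrict the rows and columns of $T$ to a finite box and let the box grow. All terms converge because $T$ is banded and $a_m,\gamma_m$ have Gaussian decay.

**The decoder.** Given its output $y$, list the translated, inverted and sign-reversed images $y^j$ whose squared norm on $\{|m|\le L^2\}$ is at least $1/L$. Add the zero vector. The list has at most $CL^5$ members, and the omitted images contribute $o(1)$ to the expected fidelity. Put
$$\beta=(\log L)^2,\qquad p_j=\frac{e^{\beta\langle y^j,U\rangle}}{\sum_ie^{\beta\langle y^i,U\rangle}},\qquad w=\sum_jp_jy^j.$$
Then $\langle w,U\rangle\ge\max_j\langle y^j,U\rangle-\beta^{-1}\log(CL^5)$. The expected fidelity is therefore at most
$$\int\mathbb E\,O_\theta\,d\theta+o(1),\qquad O_\theta=\overline{\hat w(\theta)}\,\hat U(\theta).\tag{9}$$

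Define $\omega_\theta^2=\mathbb E\sum_jp_j|\hat y^j(\theta)|^2$, so that $\int\omega_\theta^2\,d\theta\le1$. By (4)–(6), every fixed moment norm of $\|\delta U\|$ and of $\delta\hat U(\theta)-i\hat U(\theta)$ is $\varkappa$. Also
$$|\delta\hat w(\theta)|\le2\beta\|\delta U\|\sum_jp_j|\hat y^j(\theta)|.$$

Let $M(s)=\mathbb E[O_\theta e^{isS}]$ and apply (8) to $O_\theta e^{isS}$. The preceding estimates, (7) and the Cauchy–Schwarz inequality give, uniformly for bounded real $s$,
$$M'(s)=-(1+Js)M(s)+o(1)\,\omega_\theta.$$
Integrating from $-1/J$ to $0$, and using $|M(s)|\le(1+o(1))\omega_\theta$, we find
$$|\mathbb E\,O_\theta|\le\left(e^{-1/(2J)}+o(1)\right)\omega_\theta.$$
The exceptional frequencies contribute $o(1)$ to (9), again by Cauchy–Schwarz. Letting $\epsilon\to0$ proves $\limsup Q\le e^{-1/(2\lambda^2)}$.

## 4. The diffraction pattern at complex frequencies

The information that resists a spin wave is located in the dim outskirts of the beam. To reach it we continue the diffraction amplitude to complex frequencies. For $z=\xi+i\eta\in\mathbb C^2$ put
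$$F(z)=\hat U(z/L),\qquad f^*(z)=\overline{f(\bar z)},\qquad [f](z)=|f(z)|e^{-|\eta|^2/2}.$$
The value $F(\xi+i\eta)$ depends mainly on pixels near $-L\eta$. In these units the frequency torus has side $2\pi L$, and the photons have intensity $(\mu/4\pi)|F(\xi)|^2d\xi$.

With $z^2=z_1^2+z_2^2$, Poisson summation gives
$$\mathbb E F(z)\overline{F(z')}=\sum_{n\in\mathbb Z^2}e^{-(z-\bar z'-2\pi Ln)^2/4},\qquad \mathbb E F(z)F(z')=\sum_{n\in\mathbb Z^2}e^{-(z+z'-2\pi Ln)^2/4}.\tag{10}$$

Set $\ell=R^{2.2}$. By (2), $e^{-c\ell^2}$ is smaller than every power of $1/L$. Suppose the real parts of $z,z'$ lie in a convex set of diameter at most $L$, at distance at least $\ell$ from $\pi L\mathbb Z^2$. Then (10) and Wick's formula give
$$\mathbb E[F]^2=1+O(e^{-\ell^2}),\qquad \operatorname{Cov}\big([F]^2(z),[F]^2(z')\big)=e^{-|z-z'|^2/2}+O(e^{-\ell^2}).\tag{11}$$

Divide the real frequency plane into square *cells* of side $\ell$, with a vertex at the origin. We use only cells at distance at least $100\ell$ from $\pi L\mathbb Z^2$. The *window* of a cell $v$ with center $\xi_v$ is $\{|\xi-\xi_v|_\infty\le5\ell\}$.

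The first step of the decoder is to draw, for each cell, a sample $G_v$ from the conditional law of $F$ given the photons in that window. Each cell uses its own independent random seed. Jointly with the photons in the window, $G_v$ has the same law as $F$.

Fix $0<\kappa<\kappa'<1/\sqrt2$ and a smooth radial probability density $W_0$ supported in $|\eta|\le\kappa$. Define
$$W(\eta)=R^{-2}W_0(\eta/R),\qquad \langle f,g\rangle_v=\ell^{-2}\int_v\int W(\eta)\,f\bar g\,e^{-|\eta|^2}d\eta\,d\xi,$$
with associated norm $\|\cdot\|_v$. We work in the tube
$$\Omega=\{|\xi-\xi_v|_\infty<4\ell,\ |\eta|<\kappa'R\}.$$

Call a quantity *moderate* if it is at most $R^C$ in absolute value, and *negligible* if it is at most $e^{-cR^2}$. Near $\Omega$ the weight $e^{-|\eta|^2/2}$ changes by a bounded factor on balls of radius $1/R$. Cauchy estimates and mean value inequalities therefore apply to $[f]$ with moderate losses.

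**Lemma 1.** *Write $G=G_v$. There is a constant $A_0$, and for every fixed $A_1$ a constant $A_2$, such that the following hold with probability $1-O(R^{-100})$.*

*(a) $[F],[G]\le R$ within distance $3R$ of $\Omega$.*

*(b) $|FF^*-GG^*|e^{-|\eta|^2}$ is negligible on $\Omega$.*

*(c) $[F]+[\nabla F]\ge R^{-A_0}$ on $\Omega$.*

*(d) $[G]+[G^*]+|\det(\nabla G,\nabla G^*)|e^{-|\eta|^2}\ge R^{-A_2}$ on $\Omega\cap\{|\eta|\ge R^{-A_1}\}$.*

*(e) For every coordinate box $P\subset\mathbb R^4$ with sides at most $R$ that meets $\Omega$, we have $|\int_P([F]^2-1)|\le R^{2.01}$. The same holds for $G$.*

*(f) $|\langle F^*,F\rangle_v|\le1/2$.*

*Proof.* Statement (a) follows from the mean value inequality for $|F|^q$ and Markov's inequality, with $q$ large.

By (10) and (11), the variables in (e) and (f) have second moments $O(R^4)$ and $O(\ell^{-2})$. Hypercontractivity proves (f). It also proves (e), with room to spare, for the polynomially many boxes with corners on a grid of spacing $R^{-10}$. Statement (a) extends this to all boxes.

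For (b), put $D=FF^*-GG^*$. Then $\|D(z)\|_2\le Ce^{|\eta|^2}$ on all of $\mathbb C^2$. Move the origin to any real point within $4.5\ell$ of $\xi_v$ in the maximum norm. For a small fixed $s>0$ set
$$\tilde D(r)=\int D(\xi)e^{-s\xi^2-ir\cdot\xi}d\xi.$$
Inside the window, the contributions of $|F|^2$ and $|G|^2$ each differ from the same photon sum $(4\pi/\mu)\sum_je^{-s\xi_j^2-ir\cdot\xi_j}$ by $O(\mu^{-1/2})$ in root mean square. The exterior contributes $O(e^{-c\ell^2})$. Thus $\|\tilde D(r)\|_2\le C\mu^{-1/2}$.

Shifting the contour by $-ir/(2+2s)$ gives a second bound, $\|\tilde D(r)\|_2\le Ce^{-|r|^2/(4+4s)}$. Take the geometric mean of the two bounds with weights $s$ and $1-s$, and insert it in the inversion formula
$$D(i\eta)e^{s|\eta|^2}=(2\pi)^{-2}\int\tilde D(r)e^{-r\cdot\eta}dr.$$
The result is
$$\|D(i\eta)\|_2\,e^{-|\eta|^2}\le C\exp\left\{-s\left(\frac{R^2}2-\frac{1+s}{1-s}|\eta|^2\right)\right\}.\tag{12}$$
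Since $\kappa'<1/\sqrt2$, this is negligible on a unit neighborhood of $\Omega$ when $s$ is small. The mean value and Markov inequalities give (b).

For (c) and (d) we first show that the weighted values and gradients of $F$ at $z$ and $\bar z$ have a moderate joint density, provided $|\eta|\ge R^{-A_1}$. Up to covariance errors $O(e^{-c\ell^2})$, formula (10) describes a circular Gaussian field with kernel $e^{-(z-\bar z')^2/4}$. After centering at $z$ and multiplying by the exponential of a quadratic polynomial, this field is
$$f(\zeta)=\sum_\alpha\frac{c_\alpha\zeta^\alpha}{\sqrt{2^{|\alpha|}\alpha!}}.$$
Here the $c_\alpha$ are independent standard complex Gaussians, and the weight becomes $e^{-|\zeta|^2/4}$.

A cubic polynomial with moderate coefficients can take any prescribed moderate value and gradient at $z$ while vanishing, together with its gradient, at $\bar z$. The same construction works with the points exchanged. Every unit vector of weighted values and gradients is thus attained by a function of moderate Cameron–Martin norm. The covariance matrix consequently has smallest eigenvalue at least $R^{-C}$, which proves the density bound. For a single point no restriction on $\eta$ is needed.

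It follows that, at a given point and on the event (a), the left side of (c) or (d) is below $\delta$ with probability at most $R^C\delta^5$. In (d), the two values contribute $\delta^4$. The remaining factor comes from the volume, at most $R^C\delta$, of the moderate complex $2\times2$ matrices with determinant at most $\delta$ in modulus. Both expressions have moderate Lipschitz constants on the event (a). A union bound over a net of $R^C\delta^{-4}$ points, with $\delta$ a sufficiently high power of $1/R$, completes the proof. ∎

We will use (e) in the following form, obtained by integrating by parts in each variable. If $|\nabla^kf|\le R^{-k}$ on $P$ for $0\le k\le4$, then
$$\Big|\int_Pf\,([F]^2-1)\Big|\le CR^{2.01},\tag{13}$$
and likewise for $G$.

## 5. Local uniqueness

We now show that $G$ agrees with $F$ or its twin $F^*$, apart from a slowly varying phase. This is a quantitative substitute for irreducibility.

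Several steps require removing a boundary layer of width $cR$ from $\Omega$. We do this without changing notation. The constants are chosen so that the final tube contains a $cR$-neighborhood of $\{|\xi-\xi_v|_\infty\le2\ell,\ |\eta|\le\kappa R\}$.

**Lemma 2.** *Suppose (a)–(e) hold, with $A_1$ sufficiently large in terms of $A_0$. After replacing $G$ by $G^*$ if necessary, there is a holomorphic $\psi$ on the reduced tube such that $[G-e^{i\psi}F]$ is negligible and*
$$|\operatorname{Im}\psi|\le R^{-1.98},\qquad |\nabla^k\psi|\le C_kR^{-1.98-k}\quad(k\ge1).\tag{14}$$

*Proof.* Let $Z$ be the zero set of $F$.

*Step 1: labeling the zeros.* Near a point $z_0$ with $[F](z_0)\le R^{-A_0}/2$, condition (c) lets us use coordinates
$$s=F(z)e^{-|\eta_0|^2/2},\qquad t=z_j-z_{0,j}$$
for one of $j=1,2$. By the quantitative inverse function theorem, this map is injective on a ball of radius $R^{-C}$ and has a moderately Lipschitz inverse. Its image contains a ball of radius $10\tau$ about the image of $z_0$. Here $\tau=R^{-C'}$, and the exponents depend only on $A_0$. In particular,
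$$[F](z_0)\le\tau\quad\Longrightarrow\quad\operatorname{dist}(z_0,Z)\le R^C[F](z_0).\tag{15}$$

Let $z_0\in Z$. By (b), the product $[G][G^*]$ is negligible on the disk $s=0$, $|t|\le4\tau$. One factor is therefore negligible on at least half of the boundary circle. By (a) and subharmonicity of the logarithm of the modulus, that factor is negligible for $|t|\le\tau$. It is then negligible on the part of $Z$ within distance $\tau$ of $z_0$. Label $z_0$ with $+1$ if this factor is $G$, and with $-1$ otherwise.

Zeros within distance $\tau/2$ of each other have the same label. Otherwise both factors would be negligible on a disk $s=0$, $|t|\le\tau'$, where $\tau'=R^{-C''}$. At one of the points $t=\pm i\tau'/2$ we have $|\eta|\ge\tau'/2$. There the weighted values of $G,G^*$ and of their derivatives along the disk are negligible, and so is their weighted Jacobian determinant. This contradicts (d) once $R^{-A_1}\le\tau'/2$.

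We can therefore choose a smooth function $\sigma$, with $|\sigma|\le1$ and moderate gradient, that equals the label within distance $\tau/8$ of each zero. By (15), $1/[F]$ is moderate everywhere else.

*Step 2: the label is constant.* We adapt Ehrenpreis's proof of the Hartogs extension theorem [15]. This is the step that needs two dimensions.

Let $\rho=cR$ and take two zeros at distance at most $\rho/8$. Translate and rotate unitarily so that one is the origin and both lie on $z_2=0$. Multiplying $F$ by the exponential of a quadratic polynomial gives a holomorphic $f$ with $[F]=|f|e^{-|z|^2/4}$. The functions $\alpha_j=(\bar\partial_j\sigma)/f$, extended by zero near $Z$, satisfy
$$\bar\partial_1\alpha_2=\bar\partial_2\alpha_1,\qquad |\alpha_j|\le R^Ce^{-|z|^2/4}.$$

Let $\chi(\zeta)$ be a smooth cutoff equal to 1 for $|\zeta|\le\rho$ and to 0 for $|\zeta|\ge\rho+1$. For an entire function $P$, put
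$$I_P(z_2)=\int\chi(\zeta)P(\zeta)\alpha_1(\zeta,z_2)\,d^2\zeta.$$
Integration by parts gives $\bar\partial I_P=-\int(\bar\partial\chi)P\alpha_2$. This integrand is supported where $|\zeta|\ge\rho$, so it carries a factor $e^{-\rho^2/4}$. The same factor bounds $I_P$ itself on $|z_2|=\rho$. The Cauchy–Pompeiu formula yields
$$|I_P(0)|\le R^Ce^{-\rho^2/4}\sup_{|\zeta|\le\rho+1}|P(\zeta)|.\tag{16}$$

On the line $z_2=0$, consider the Cauchy transform
$$\mathcal C(\omega)=\frac1\pi\int\frac{\chi(\zeta)\alpha_1(\zeta,0)}{\omega-\zeta}\,d^2\zeta,\qquad|\omega|\le\rho/4,$$
and split its kernel as
$$\frac1{\omega-\zeta}=\frac{e^{\bar\omega(\zeta-\omega)/2}}{\omega-\zeta}+P_\omega(\zeta).$$
Since
$$\big|e^{\bar\omega(\zeta-\omega)/2}\big|e^{-|\zeta|^2/4}=e^{-|\omega|^2/4-|\zeta-\omega|^2/4},$$
the first term contributes at most $R^Ce^{-|\omega|^2/4}$. The function $P_\omega$ is entire and bounded by $2e^{\rho(\rho+1)/8}$ on $|\zeta|\le\rho+1$. By (16) its contribution obeys the same bound. Thus $|\mathcal C(\omega)|\le R^Ce^{-|\omega|^2/4}$.

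The function $H=\sigma-f\mathcal C$ is holomorphic in $\omega$ and equals the label at each zero of $f$. We may assume that $f$ is not identically zero on the line, since otherwise local constancy of the label suffices. Then
$$K=\frac{H^2-1}f=\frac{\sigma^2-1}f-2\sigma\mathcal C+f\mathcal C^2$$
is holomorphic and bounded by $R^Ce^{-|\omega|^2/4}$. The maximum principle improves this to $|K|\le R^Ce^{-\rho^2/64}$. Hence $H^2-1=fK$ is negligible on $|\omega|\le\rho/8$. By continuity, $H$ stays near just one of $\pm1$ on that disk, and our two zeros have the same label.

Finally, every ball of radius $\rho/100$ meets $Z$. Otherwise, centering the same normalization in that ball, $1/f$ would be holomorphic and negligible on the sphere of radius $\rho/200$. It would then be negligible at the center, contrary to (a). Chaining zeros along line segments shows that the label is constant throughout the reduced tube. We may suppose it is $+1$, so that $[G]$ is negligible on $Z$.

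*Step 3: division.* Every point has a ball of radius $R^{-C}$ carrying a moderate holomorphic function $h_j$ with $[G-h_jF]$ negligible. Where $[F]>\tau$, take $G/F$. Elsewhere use the coordinates of Step 1 and take
$$h_j=e^{-|\eta_0|^2/2}\,\frac{G(s,t)-G(0,t)}s.$$

We will need a cancellation rule. If $k$ is moderate and holomorphic on such a ball, and $[kF]$ is negligible, then $k$ is negligible on the ball of half the radius. Indeed, both $k^2F$ and
$$k^2\nabla F=k\nabla(kF)-kF\nabla k$$
have negligible weighted size, and (c) applies. The rule holds for $F^*$ as well.

After the balls are reduced, the $h_j$ therefore differ negligibly on overlaps. A partition of unity with bounded overlap and moderate gradients joins them into a smooth moderate function $h_0$. Both $\bar\partial h_0$ and $[G-h_0F]$ are negligible. Hörmander's estimate corrects $h_0$ to a holomorphic $h$, with negligible change in $L^2$. By the mean value inequality, $h$ is moderate and $[G-hF]$ is negligible.

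Condition (b) now says that $(hh^*-1)FF^*e^{-|\eta|^2}$ is negligible. Cancelling twice shows that $hh^*-1$ is negligible. Thus $h$ has no zeros, and $h=e^{i\psi}$ on the convex tube.

*Step 4: the size of $\psi$.* The function $p=\log|h|^2=-2\operatorname{Im}\psi$ is harmonic, and $p(z)+p(\bar z)$ is negligible. Since $h$ is moderate, $|p|\le C\log R$. Interior estimates give $|\nabla^kp|\le C_kR^{-k}\log R$.

Let $\chi_z$ be a smooth radial probability density of radius $cR$ centered at $z$. By (13), the inequality $e^p\ge1+p$, and the mean value property,
$$1+O(R^{-1.99})=\int\chi_z[G]^2\ge1+p(z)-O(R^{-1.99}\log R).$$
Applying this also at $\bar z$ gives $|p|=O(R^{-1.99}\log R)$. Interior estimates and the Cauchy–Riemann equations now give (14). ∎

## 6. Phase differences between cells

The group $O(2)$ acts isometrically on the local reconstructions, by $f\mapsto e^{i\alpha}f$ and $f\mapsto e^{i\alpha}f^*$. Each cell has an unknown element $g_v$ that aligns $G_v$ with $F$. The decoder must estimate the ratios $g_v^{-1}g_w$.

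For an edge $e=(v,w)$ joining adjacent cells, let $\vartheta_e$ be the vector field that carries the uniform distribution on $v$ straight to that on $w$. It is supported on $v\cup w$ and points from $v$ to $w$. Its magnitude is a tent function of height $1/\ell$. For any smooth $\Psi$, the average over $w$ minus the average over $v$ equals $\int\vartheta_e\cdot\nabla\Psi$. Define
$$S_e(f)=\frac12\iint\vartheta_e(\xi)\cdot\nabla W(\eta)\,[f]^2\,d\xi\,d\eta.\tag{17}$$
This statistic measures the displacement of the contrast from the center of the beam. It satisfies $S_e(e^{i\alpha}f)=S_e(f)$ and $S_e(f^*)=-S_e(f)$. By (11) and hypercontractivity, $\|S_e(F)\|_q\le C_qR^{-2}$.

The second step of the decoder computes
$$Y_e=e^{-iS_e(G_v)}\,Y_e^0,\qquad Y_e^0\in\operatorname*{argmin}_{g\in O(2)}\|gG_w-G_v\|_w.\tag{18}$$
We use this definition for edges in the positive coordinate directions and put $Y_{wv}=Y_{vw}^{-1}$.

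**Localization.** For the analysis we make distant cells exactly independent. Write
$$F(z)=\pi^{-1/2}\int e^{-(z-t)^2/2}\,\mathcal N(dt),\qquad \mathcal N=\frac1{2\pi L}\sum_mx_me^{im\cdot t/L}.$$
Here $\mathcal N$ is periodic complex white noise, subject only to $\mathcal N(-t)=\overline{\mathcal N(t)}$. Let $F^v$ be the same integral restricted to $|t-\xi_v|_\infty\le10\ell$. Over the window, and for $|\eta|\le R$, every fixed moment norm of $\sup[F-F^v]$ is $O(e^{-\ell^2})$.

Realize the photons as the points of a unit Poisson process lying below the graph of their intensity. Replacing $F$ by $F^v$ in each window then changes no window's photons, except with total probability at most $CL^2\mu e^{-\ell^2}$. We may therefore analyze the decoder with these modified inputs. Define
$$g_v\in\operatorname*{argmin}_g\|gG_v-F^v\|_v,\qquad E_{vw}=g_vY_{vw}g_w^{-1}.$$
The error $E_e$ is now a function of the white noise, Poisson points and seeds within distance $20\ell$ of its two cells.

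Conjugating $\mathcal N$ preserves its law and all the modified photons. We break ties in the definition of $g_v$ equivariantly, so that this operation multiplies every $g_v$ on the left by the reflection $f\mapsto f^*$. It then reverses the angle of every rotation $E_e$.

**Lemma 3.** *With probability $1-O(R^{-100})$, the error $E_e$ is a rotation through*
$$-S_e(F)+O(R^{-2.3}).$$
*On the same event, $g_vG_v$ equals $(1+o(1))F$ on the real cell $v$, up to a negligible additive error.*

*Proof.* Apply Lemmas 1 and 2 to both cells. By (14), each exponent $\psi$ varies by $O(\ell R^{-2.98})=O(R^{-0.78})$ over the two cells. One of $G_v,G_v^*$ is thus within $o(1)$ of a unimodular multiple of $F$ in both cell norms, and similarly for $w$. In these norms $\|F\|=1+o(1)$ by (13). Condition (f) therefore forces all the minimizations above to select the correct twin.

The transformation rules for $S_e$ allow us to replace $G_v,G_w$ by $g_vG_v,g_wG_w$. Then $E_e=Y_e$. Write $\psi_v,\psi_w$ for the resulting exponents, and put
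$$\psi\{w\}=\ell^{-2}\int_w\int W\operatorname{Re}\psi.$$
For any two of the exponents $\psi_v,\psi_w,0$, and on either cell, we claim that
$$\arg\langle e^{i\psi}F,e^{i\psi'}F\rangle_w=\psi\{w\}-\psi'\{w\}+O(R^{-2.34})\pmod{2\pi}.\tag{19}$$

To see this, remove the stated mean phase. Let $\beta=O(R^{-0.78})$ be the remaining part of $\operatorname{Re}(\psi-\psi')$, which has mean zero. The factor multiplying $W[F]^2$ has real part $1+o(1)$. Its imaginary part is
$$\beta+O(|\beta|^3+|\beta|R^{-1.98}).$$
By (13), the average of $\beta[F]^2$ is $O(R^{-2.77})$. This proves (19).

The definition of $g_v,g_w$ now gives $\psi_v\{v\},\psi_w\{w\}=O(R^{-2.34})$ modulo $2\pi$. This proves the last assertion of the lemma. It also shows that $Y_e^0$ has angle
$$\psi_v\{w\}-\psi_v\{v\}+O(R^{-2.34}).$$

Let $p=-2\operatorname{Im}\psi_v$. The Cauchy–Riemann equations give $\nabla_\xi\operatorname{Re}\psi_v=-\frac12\nabla_\eta p$. Integrating by parts in $\eta$,
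$$\psi_v\{w\}-\psi_v\{v\}=\frac12\iint\vartheta_e\cdot\nabla W\ p.$$
On the other hand, up to a negligible error,
$$S_e(G_v)-S_e(F)=\frac12\iint\vartheta_e\cdot\nabla W\,(e^p-1)[F]^2.$$
Since $\iint|\vartheta_e||\nabla W|=O(R^{1.2})$, replacing $e^p-1$ by $p$ costs $O(R^{-2.76})$. Replacing $[F]^2$ by 1 then costs $O(R^{-2.77})$, by (13). The correction in (18) cancels $S_e(G_v)$, and the lemma follows. ∎

Give $O(2)$ the bi-invariant metric $d$ that is arc length within a component and $\pi$ between components. Write $|g|=d(g,1)$. Let $\arg g\in(-\pi,\pi)$ be the rotation angle, with value zero assigned to reflections and to the half turn.

Lemma 3, with Hölder's inequality on the exceptional event, gives
$$\arg E_e=-S_e(F^v)+r_e,\qquad \|r_e\|_{20}\le CR^{-2.3},\qquad \big\||E_e|\big\|_{20}\le CR^{-2}.\tag{20}$$
The remainder $r_e$ is local in the same sense as $E_e$. It has mean zero by the conjugation symmetry.

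## 7. Block synchronization

There are far more than $R^{100}$ cells, so Lemma 3 allows some of the $Y_e$ to be wholly wrong. We combine them by a procedure that is exactly linear for small errors and dilutes isolated large ones. Multiscale synchronization follows [9]. Averaging group elements along parallel paths is borrowed from lattice gauge theory [16].

Fix a large integer $b$. From now on $C$ is independent of $b$, whereas $C_b$ may depend on it. Let $n=O(R^4)$ be the largest integer with $b^n\ell\le L/\log R$.

Cells are the vertices of level 0, and a vertex of level $k+1$ is a $b\times b$ block of vertices of level $k$. All these grids have a corner at the origin. Retain the level-$n$ squares that lie in $[-\pi L,\pi L]^2$ and at distance at least $100\ell$ from $\pi L\mathbb Z^2$. There are at most $C_b(\log R)^2$ of them. Their union is connected, is symmetric about the origin, and covers a fraction $1-o(1)$ of the torus.

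**One block step.** Define the *center* of a finite list $(h_i)$ in $O(2)$ as follows. If the list has diameter at most 1, take its arithmetic mean along the short arc containing it. Otherwise take the first $h_i$ that minimizes $\sum_jd(h_i,h_j)$. The center $h$ commutes with left and right multiplication, and
$$\operatorname{avg}_id(h,h_i)\le\operatorname{avg}_{i,j}d(h_i,h_j),\qquad d(h,g)\le3\operatorname{avg}_id(h_i,g)\quad\text{for all }g.\tag{21}$$

Suppose one level carries observed ratios $Y_{vw}$, unknown elements $g_v$, and errors $E_{vw}=g_vY_{vw}g_w^{-1}$. In each block $B$, the decoder chooses elements $t_v$ minimizing
$$\sum_{vw\subset B}|t_vY_{vw}t_w^{-1}|.$$
For adjacent blocks $B,B'$ and $v\in B$, let $v'$ be the corresponding vertex of $B'$. Let $Y_{v\to v'}$ be the product of the ratios along the straight path between them.

The new observed ratio $Y_{BB'}$ is the center of the list $(t_vY_{v\to v'}t_{v'}^{-1})_{v\in B}$. The new unknown $g_B$ is the center of the list $k_v=g_vt_v^{-1}$. The new error is $E_{BB'}=g_BY_{BB'}g_{B'}^{-1}$.

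Let $\mathcal L$ be the linear map that sums an edge function along each of these straight paths and averages over the $b^2$ paths. With edges oriented positively, it has nonnegative entries, row sums $b$, and column sums at most $1/b$.

Let $\phi_v$ be the unit flow of least energy within $B$ from the uniform distribution on $B$ to $v$. The decoder also computes
$$t_v'=\exp\Big(i\sum_{e=(w,w')\subset B}\phi_v(e)\arg(t_wY_et_{w'}^{-1})\Big)\,t_v.$$

**Lemma 4.** *For arbitrary errors,*
$$|E_{BB'}|\le\frac Cb\sum_{e\subset B\cup B'}|E_e|.\tag{22}$$
*Put $\varepsilon_e=\arg E_e$. If all errors in $B\cup B'$ are at most $b^{-10}$, then $E_{BB'}$ is the rotation through $(\mathcal L\varepsilon)_{BB'}$. If all errors in $B$ are at most $b^{-10}$, then*
$$g_Bt_v'=e^{i\langle\phi_v,\varepsilon\rangle}g_v.\tag{23}$$

*Proof.* We have $d(k_v,k_w)\le|E_{vw}|+|t_vY_{vw}t_w^{-1}|$. Since $t_v=g_v$ is a competitor in the minimization,
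$$\sum_{vw\subset B}d(k_v,k_w)\le2\sum_{e\subset B}|E_e|.$$
Join each ordered pair of vertices by a horizontal and then a vertical path. Each edge is used by a fraction $O(1/b)$ of the pairs. Hence (21) gives
$$\operatorname{avg}_vd(k_v,g_B)\le\frac Cb\sum_{e\subset B}|E_e|.$$
Now $E_{BB'}$ is the center of the list
$$g_Bk_v^{-1}\,E_{v\to v'}\,k_{v'}g_{B'}^{-1},$$
where $E_{v\to v'}$ is the product of errors along the path. A second use of (21) proves (22).

When the errors are small, both centers are arithmetic means. Thus $g_Bk_v^{-1}=e^{i\beta_v}$ with small angles $\beta_v$ summing to zero in each block. These angles cancel from the mean of the last list, leaving $\mathcal L\varepsilon$.

Finally, conjugating $t_wY_et_{w'}^{-1}$ by $g_B$ gives the rotation through $\varepsilon_e+\beta_w-\beta_{w'}$. Pairing this with $\phi_v$ gives $\langle\phi_v,\varepsilon\rangle-\beta_v$. Since $g_Bt_v=e^{i\beta_v}g_v$, we obtain (23). ∎

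**Iteration.** Apply the block step $n$ times. Denote the errors and their angles at level $k$ by $E^{(k)}$ and $\varepsilon^{(k)}$.

**Lemma 5.** *If $b$ is sufficiently large, then for large $R$ and all $k\le n$,*
$$\big\||E_e^{(k)}|\big\|_{20}\le CR^{-2},\qquad \big\|(\varepsilon^{(k)}-\mathcal L^k\varepsilon^{(0)})_e\big\|_2\le C_bR^{-16}.$$

*Proof.* A level-$k$ error depends only on the noise within distance $20\ell$ of its two squares. After identifying $\xi$ with $-\xi$ on the torus, disjoint regions carry independent noise. At every level, each region meets at most an absolute number $d_0$ of the others. Splitting the edges into $d_0+1$ independent classes makes (3) applicable. All angles have mean zero, because the conjugation symmetry passes through the block step.

For an edge $BB'$ of level $j$, let $M^{(j)}$ be zero if all level-$(j-1)$ errors in $B\cup B'$ are at most $b^{-10}$. Otherwise let it be the right side of (22), with $C$ increased by one. Put $\nu^{(j)}=\varepsilon^{(j)}-\mathcal L\varepsilon^{(j-1)}$. By Lemma 4,
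$$|\nu^{(j)}|\le M^{(j)},\qquad |E^{(j)}|\le|\mathcal L\varepsilon^{(j-1)}|+M^{(j)}.$$

Let $\alpha_j=\max_e\||E_e^{(j)}|\|_{20}$ and $\alpha=\max_{j<k}\alpha_j$. For $j\le k$, Markov's inequality gives $\|M^{(j)}\|_2\le C_b\alpha^{10}$.

To estimate the twentieth moment, separate the edges whose regions meet that of the largest error from the remaining edges. This gives
$$M^{(j)}\le\frac Cb\Big((d_0+1)\max_e|E_e|+\sum_{e,e'}|E_e|\,\mathbf 1\{|E_{e'}|>b^{-10}\}\Big),$$
where the sum is over pairs with disjoint regions. There are at most $4b^2$ edges, and the two factors in each summand are independent. Hence
$$\|M^{(j)}\|_{20}\le(Cb^{-0.9}+C_b\alpha)\,\alpha.$$

A row of $\mathcal L^i$ has sum $b^i$ and entries at most $b^{-i}$. Its $\ell^2$ norm is therefore at most 1, and its $\ell^{20}$ norm is at most $b^{-0.9i}$. Apply (3) to each term of
$$\mathcal L\varepsilon^{(k-1)}=\mathcal L^k\varepsilon^{(0)}+\sum_{j=1}^{k-1}\mathcal L^{k-j}\nu^{(j)}.$$
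We obtain
$$\alpha_k\le C\alpha_0+C_bn\alpha^{10}+(Cb^{-0.9}+C_b\alpha)\,\alpha.$$
Choose $b$ so that $Cb^{-0.9}\le1/4$. Since $n=O(R^4)$, induction starting from (20) proves the first assertion.

It follows that $\|\nu_e^{(j)}\|_2\le C_bR^{-20}$. The second assertion follows by applying (3), with $q=2$, to each term of $\sum_{j\le k}\mathcal L^{k-j}\nu^{(j)}$. ∎

## 8. Fidelity of the reconstruction

Choose a root $o$ and a spanning tree for the level-$n$ squares. For a cell $v$, let $v=v_0,v_1,\ldots,v_n$ be the squares containing it. The decoder assembles the function
$$V=Y_{o\to v_n}\,t'_{v_{n-1}}\cdots t'_{v_0}\,G_v\qquad\text{on the real cell }v,$$
where the first factor is the product of level-$n$ ratios along the tree. It sets $V=0$ on the discarded part of the torus.

Fix a cell $v$. By Lemma 5, the errors along the tree have total size $o(1)$ in probability. The probability that any of the $O(nb^2)$ errors in the blocks containing $v$ exceeds $b^{-10}$ is at most $C_bR^{-36}$. Repeated use of (23) and Lemma 5 therefore gives
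$$g_oV=\exp\big(i\langle\Theta_v,\varepsilon^{(0)}\rangle+i\,o(1)\big)\,g_vG_v,\qquad \Theta_v=\sum_{k<n}(\mathcal L^T)^k\phi_{v_k}.\tag{24}$$
The error tends to zero in probability, at a rate independent of $v$.

**Energy of the flow.** A least-energy flow has no directed cycles, so $|\phi_v(e)|\le1$. Its energy is the $(v,v)$ entry of the pseudoinverse of the block's graph Laplacian. Taking the trace,
$$\operatorname{avg}_v\|\phi_v\|^2=\frac1{b^2}\sum_{\substack{0\le i,j<b\\(i,j)\ne0}}\frac1{4\sin^2(\pi i/2b)+4\sin^2(\pi j/2b)}=\frac{\log b}{2\pi}+O(1).$$

The row and column sums of $\mathcal L$ control the $k$th term of $\Theta_v$. Its $\ell^2$ norm is at most $\|\phi_{v_k}\|$, its entries are at most $b^{-k}$, and its $\ell^1$ norm is at most $\sqrt2\,b^{k+1}\|\phi_{v_k}\|$. Using the last two bounds for the cross terms,
$$\|\Theta_v\|^2\le\sum_{k<n}\big(\|\phi_{v_k}\|^2+C\|\phi_{v_k}\|\big).$$
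Consequently
$$\|\Theta_v\|_{\ell^\infty}\le2,\qquad \|\Theta_v\|^2\le C_bR^4,\qquad \operatorname{avg}_v\|\Theta_v\|^2\le\frac{\log L}{2\pi}\left(1+\frac C{\sqrt{\log b}}\right).\tag{25}$$

The remainders in (20) are centered and locally dependent. Hence
$$\|\langle\Theta_v,r\rangle\|_2\le C\|\Theta_v\|R^{-2.3}\le C_bR^{-0.3}.$$
The phase in (24) is therefore $-X_v+o(1)$, where
$$X_v=\sum_e\Theta_v(e)S_e(F).$$

Let $X$ equal $X_v$ on each retained cell and zero elsewhere. By Lemma 3, $g_oV-e^{-iX}F$ tends to zero in probability, uniformly over points of the retained cells. Both $V$ and $F$ have bounded fourth moments at each real point. It follows that
$$\mathbb E\,\|g_oV-e^{-iX}F\|^2\to0,\tag{26}$$
where the norm uses normalized measure on the torus.

**A real output.** Because $x$ is real, $[F](-\xi+i\eta)=[F](\xi+i\eta)$. The construction of $\Theta_v$ commutes with inversion of the grid, which reverses vector fields. Formula (17) therefore gives $X_{-v}=-X_v$. Thus $F'=e^{-iX}F$ satisfies $F'(-\xi)=\overline{F'(\xi)}$ and is the transform of a real image.

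By (26), $V$ is close to $e^{i\alpha}F'$ or $e^{i\alpha}\overline{F'}$ for some $\alpha$. In either case the average of $V(\xi)V(-\xi)$ is $e^{2i\alpha}+o(1)$.

The decoder divides $V$ by a square root of this average, takes the real parts of the Fourier coefficients, and projects onto the unit ball. If the average vanishes, it outputs zero. Up to sign and inversion, the output has transform $F'+o(1)$.

By (11), the average of $|F|^2$ over a cell tends to 1 in mean square. The expected fidelity of the decoder is thus at least
$$\operatorname{avg}_v\mathbb E\cos X_v-o(1).\tag{27}$$

**Distribution of the residual phase.** Write
$$X_v=\iint f_v[F]^2,\qquad f_v=\tfrac12\,\vartheta\cdot\nabla W,\qquad \vartheta=\sum_e\Theta_v(e)\vartheta_e.$$
For each coordinate direction, the tents $\ell|\vartheta_e|$ sum to at most one and each has integral $\ell^2$. Hence $\int|\vartheta|^2\le\|\Theta_v\|^2$.

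The flow lies in a single level-$n$ square, so (11) applies. Its Gaussian kernel has integral $(2\pi)^2$ over $\mathbb R^4$. Young's inequality and the radial symmetry of $W$ give
$$\operatorname{Var}X_v\le\frac{\pi^2}{2R^4}\,\|\Theta_v\|^2\int|\nabla W_0|^2+o(1).\tag{28}$$

The variable $X_v$ is a centered quadratic form in $x$. Parseval's identity shows that the integral of $[F]^2$, over the torus and all $\eta$, equals $4\pi^2\sum x_m^2$ for square-summable $x$. The operator norm of the form is therefore at most $4\pi^2\sup|f_v|$, which tends to zero by (25). Its variance is bounded. Diagonalizing the form and expanding the logarithm of its characteristic function gives, uniformly in $v$,
$$\mathbb E\,e^{iX_v}=\exp(-\tfrac12\operatorname{Var}X_v)+o(1).$$

Combining (2), (25), (27) and (28) with Jensen's inequality, we obtain
$$\liminf Q\ge\exp\left\{-\frac{\pi}{16\lambda^2}\left(1+\frac C{\sqrt{\log b}}\right)\int|\nabla W_0|^2\right\}.$$
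Let $b\to\infty$. Then let $W_0$ approach, in $H^1$, the density $2(\kappa^2-|\eta|^2)_+/(\pi\kappa^4)$, whose Dirichlet integral is $8/(\pi\kappa^4)$. This gives
$$\liminf Q\ge\exp\left(-\frac1{2\kappa^4\lambda^2}\right).\tag{29}$$
Letting $\kappa\uparrow1/\sqrt2$ proves $\liminf Q\ge e^{-2/\lambda^2}$ and completes the proof of the theorem. ∎

## 9. Summary and conclusions

For independent real Gaussian contrast in a two-dimensional Gaussian beam, the parameter that controls reconstruction is $\lambda=\log\mu/\sqrt{\log N}$. The optimal fidelity tends to zero if and only if $\lambda\to0$, and to one if and only if $\lambda\to\infty$. At every fixed positive $\lambda$ it stays bounded away from both. The fixed-dose criterion of [1], and the sharp transition associated with it, therefore do not extend to this experiment. The findings of [1] for binary contrast are unaffected, since the perturbation of section 3 does not preserve binary values.

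The remaining factor of two in $\log\mu$ has a single source. The bound of section 3 concedes to the decoder all the contrast out to $R=\sqrt{\log\mu}$ beam widths, where the local dose falls to one photon per pixel. The continuation estimate (12) reaches only $R/\sqrt2$. At $\kappa=1$, formula (29) would coincide with the upper bound, so the later stages of the decoder lose nothing further. We have not determined the exact constant, nor whether $Q$ converges at fixed $\lambda$.
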